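# A Short Proof of Consistency for Naïve Bayes Regularized Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Naïve Bayes regularized logistic regression (NBRLR) penalizes the $\ell_1$ distance between the regression coefficients and a data-driven target. Tan, Sherwood and Shenoy showed that this estimator converges at the rate $\sqrt{p/n}$. We give a short proof of their theorem, based on the fact that the loss has a nondecreasing slope along every ray from the true parameter. The proof needs one derivative bound, one variance and Markov's inequality. It gives an explicit probability bound that holds for all targets simultaneously. It covers both the conditions as originally stated, which turn out to force $p$ to be bounded, and the conditions that the original proof uses, which allow any $p=o(n^{1/4})$.

*Keywords:* Logistic Regression, Naïve Bayes, Regularization, Consistency, Monotone Score

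## 1. Introduction

Penalized logistic regression usually shrinks the coefficients toward zero. When most predictors are informative, another target may be preferable. Tan et al. (2024) use the naïve Bayes (NB) estimate as the target. Their main theorem states that, for any target, the estimation error is $O_P(\sqrt{p/n})$ if the tuning parameter is $O(\sqrt n)$. Here $n$ is the sample size and $p$ is the number of predictors.

Their proof, the only earlier one we know, begins with a convexity result that reduces the problem to comparing objective values on a sphere. It then expands the likelihood to third order in $p+1$ variables, treats the linear term with the Lindeberg–Feller central limit theorem, and weighs four terms against one another. It also applies a bound on third derivatives at an arbitrarily large multiple of $\sqrt{p/n}$, although that bound is assumed for only one multiple.

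In this paper, we instead check the sign of one slope. Along a ray from the true parameter, the slope of the loss never decreases. Once it exceeds the Lipschitz constant of the penalty, the objective increases along the rest of the ray. With high probability, this happens within a distance of order $\sqrt{p/n}$.

Related arguments fall into two groups. The first compares values of the objective, as in Hjort and Pollard (1993), Fan and Peng (2004) and Negahban et al. (2012). The original proof is of this kind. The second works with the score, an approach used for M-estimators of growing dimension by Yohai and Maronna (1979) and Portnoy (1984). Bach (2010) and Kuchibhotla (2018) bound the error of smooth logistic estimators in terms of the score, using self-concordance and a fixed point theorem, respectively.

Our proof is in the second group. It is closest to Loh and Wainwright (2015), who use convexity to extend a local lower bound on the growth of the gradient to the whole space. Their general theorem assumes such a bound, a penalty centered at zero and a sufficiently large tuning parameter. We use the same monotonicity idea directly and invoke none of these results. The individual tools are classical. Our contribution is the short complete argument, including the observation that the stated conditions bound the dimension, which repairs the mismatch of radii.

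Section 2 states and proves the theorem. Section 3 compares the two proofs and settles a question of normalization. Section 4 concludes.

## 2. Naïve Bayes Penalized Logistic Regression

### 2.1. Model and Estimator

Let $(y_i,\mathbf x_i)$, $i=1,\dots,n$, be independent and identically distributed, with $y_i\in\{0,1\}$ and $\mathbf x_i=(1,x_{i1},\dots,x_{ip})^T$. The number $p\ge1$ may depend on $n$. Write $d=p+1$, $x_{i0}=1$, and $\|\cdot\|$ for the Euclidean norm. With $\sigma(z)=e^z/(1+e^z)$, the model is

$$
P(y_i=1\mid \mathbf x_i)=\sigma(\theta_i),\qquad \theta_i=\mathbf x_i^T\boldsymbol\beta^*. \tag{1}
$$

Note that $\sigma'=\sigma(1-\sigma)>0$ and $|\sigma''|=|1-2\sigma|\,\sigma'\le1$.

The loss is the average negative log-likelihood

$$
R(\boldsymbol\beta)=\frac1n\sum_{i=1}^n\left\{\log\left[1+\exp(\mathbf x_i^T\boldsymbol\beta)\right]-y_i\mathbf x_i^T\boldsymbol\beta\right\}.
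$$

Given $\lambda\ge0$ and a target $\hat{\boldsymbol\eta}\in\mathbb R^d$, the estimator $\hat{\boldsymbol\beta}_{\lambda,\hat{\boldsymbol\eta}}$ minimizes

$$
Z_n(\boldsymbol\beta,\hat{\boldsymbol\eta})=R(\boldsymbol\beta)+\frac\lambda n\|\boldsymbol\beta-\hat{\boldsymbol\eta}\|_1. \tag{2}
$$

For NBRLR, $\hat{\boldsymbol\eta}$ is the coefficient vector of the fitted NB log-odds. Below, it can be any function of the data.

### 2.2. Asymptotic Results

Let $M_n=\max_i\|\mathbf x_i\|$. For $j,k,m\in\{0,\dots,p\}$, let

$$
\psi_{jkm}(\boldsymbol\beta)=\frac{\partial^3R(\boldsymbol\beta)}{\partial\beta_j\,\partial\beta_k\,\partial\beta_m}
=\frac1n\sum_{i=1}^n\sigma''(\mathbf x_i^T\boldsymbol\beta)\,x_{ij}x_{ik}x_{im}.
$$

The factor $1/n$ is the normalization used in the original proof (see Section 3.2). The two conditions of Tan et al. (2024) are as follows, with $\preceq$ denoting the positive semidefinite order.

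**Condition 1.** *We have $p=o(n^{1/4})$ and $M_n^2/n\to0$. For some positive constants $b_1,\dots,b_4$,*

$$
b_1I\preceq\frac1n\sum_{i=1}^n\mathbf x_i\mathbf x_i^T\preceq b_2I,
\qquad
b_3I\preceq\frac1n\sum_{i=1}^n\sigma'(\theta_i)\,\mathbf x_i\mathbf x_i^T\preceq b_4I.
$$

**Condition 2.** *For some positive constants $C_1,C_2,C_3$, we have $C_2<|\psi_{jkm}(\boldsymbol\beta)|<C_3$ for all $j,k,m$ whenever $\|\boldsymbol\beta-\boldsymbol\beta^*\|\le C_1\sqrt{p/n}$.*

The original proof never uses $C_2$, but it needs $C_1$ to be arbitrarily large. It therefore works with the following variant.

**Condition 2′.** *For every $C_1>0$ there is a constant $C_3$ such that, for all large $n$, we have $|\psi_{jkm}(\boldsymbol\beta)|\le C_3$ for all $j,k,m$ whenever $\|\boldsymbol\beta-\boldsymbol\beta^*\|\le C_1\sqrt{p/n}$.*

We prove the theorem under either version. The conditions do not involve the responses, so we compute probabilities conditionally on the predictors.

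**Theorem 1.** *Suppose that Eq. (1), Condition 1, and either Condition 2 or Condition 2′ hold. If $\lambda=O(\sqrt n)$, then*

$$
\|\hat{\boldsymbol\beta}_{\lambda,\hat{\boldsymbol\eta}}-\boldsymbol\beta^*\|=O_P\left(\sqrt{p/n}\right).
$$

*More precisely, fix $K>0$. For all large $n$, with probability at least*

$$
1-\frac{3\left(\sqrt{b_4}+\lambda/\sqrt n\right)}{b_3K}, \tag{3}
$$

*the following holds for every $\boldsymbol\eta\in\mathbb R^d$: the function $Z_n(\cdot,\boldsymbol\eta)$ has a minimizer, and all its minimizers lie within $K\sqrt{p/n}$ of $\boldsymbol\beta^*$.*

**Proof.** Put $r=K\sqrt{p/n}$ and $\mathbf S=n^{-1}\sum_i[\sigma(\theta_i)-y_i]\,\mathbf x_i$. For a unit vector $\mathbf u$, the slope of $R$ along the ray $\boldsymbol\beta^*+t\mathbf u$ is

$$
h(t)=\frac1n\sum_{i=1}^n(\mathbf x_i^T\mathbf u)\left[\sigma(\theta_i+t\,\mathbf x_i^T\mathbf u)-y_i\right].
$$

This function is nondecreasing, with $h(0)\ge-\|\mathbf S\|$ and $h'(0)\ge b_3$. We verify below that, for all large $n$,

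$$
r\,|h''(t)|\le b_3/2\qquad\text{for all unit }\mathbf u\text{ and }0\le t\le r. \tag{4}
$$

Given (4), we have $h'\ge b_3/2$ on $[0,r]$, and so $h(t)\ge b_3r/2-\|\mathbf S\|$ for all $t\ge r$. Whatever the target, the penalty changes along the ray at a rate of at most $\lambda\|\mathbf u\|_1/n\le\lambda\sqrt d/n$. Hence, on the event

$$
\|\mathbf S\|+\lambda\sqrt d/n<b_3r/2, \tag{5}
$$

$Z_n$ is strictly increasing on every ray for $t\ge r$. Its minimum over the closed ball of radius $r$ about $\boldsymbol\beta^*$ is then global, and it has no minimizer outside that ball.

The summands of $\mathbf S$ are independent with mean zero. Taking the trace in Condition 1 gives

$$
E\|\mathbf S\|^2=\frac1{n^2}\sum_{i=1}^n\sigma'(\theta_i)\|\mathbf x_i\|^2\le\frac{b_4d}{n}.
$$

The left side of (5) therefore has mean at most $(\sqrt{b_4}+\lambda/\sqrt n)\sqrt{d/n}$. Since $2\sqrt{d/p}<3$, Markov's inequality shows that (5) has probability at least (3). Taking $K$ large gives the rate.

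It remains to verify (4). Under Condition 2′, take $C_1=K$. Then

$$
r|h''(t)|=r\Big|\sum_{j,k,m}\psi_{jkm}(\boldsymbol\beta^*+t\mathbf u)\,u_ju_ku_m\Big|
\le rC_3\|\mathbf u\|_1^3\le \frac{KC_3d^2}{\sqrt n}\to0.
$$

Under Condition 2, the vector $\mathbf v=n^{-1}\sum_i\sigma''(\theta_i)\mathbf x_i$ has coordinates $\psi_{00j}(\boldsymbol\beta^*)$, so $\|\mathbf v\|^2>dC_2^2$. By the Cauchy–Schwarz inequality, $\|\mathbf v\|^2\le n^{-1}\sum_i|\mathbf x_i^T\mathbf v|\le\sqrt{b_2}\,\|\mathbf v\|$. Thus $d<b_2/C_2^2$, so $p$ is bounded and

$$
r|h''(t)|\le\frac rn\sum_{i=1}^n|\mathbf x_i^T\mathbf u|^3\le Kb_2\sqrt{pM_n^2/n}\to0. \tag{6}
$$

This proves (4) in both cases. □

If the conditions hold only with probability tending to one, with $M_n^2/n\to0$ in probability, then (4) also holds with probability tending to one. The unconditional version of (3) loses only an $o(1)$ term, and the rate is unchanged.

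The bound $d<b_2/C_2^2$ is the reason for including Condition 2′. Tan et al. (2024) intend $p$ to grow, but the lower bound in Condition 2 prevents this. Condition 2′ does permit growth. For example, take $\boldsymbol\beta^*=0$, any $p=o(n^{1/4})$, and independent symmetric random signs as predictors. Then $|\psi_{jkm}|\le1$ and $M_n^2=d$. The expected squared Frobenius distance from $n^{-1}\sum_i\mathbf x_i\mathbf x_i^T$ to $I$ is at most $d^2/n$. Hence Conditions 1 and 2′ hold with probability tending to one.

## 3. Comparison with the Original Argument

Nothing in this section is used in the proof of Theorem 1.

### 3.1. Slopes versus Objective Values

Table 1 lists the steps that differ. Two elementary estimates are shared with Tan et al. (2024): the Lipschitz bound on the penalty and the bound $C_3\|\mathbf u\|_1^3$ on the third directional derivative.

Table 1: The two proofs of Theorem 1.

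| Step | Tan et al. (2024) | This paper |
|---|---|---|
| Locating the minimizer | Cited convexity result on a sphere | Monotonicity of $h$ |
| Controlling the loss | Third-order expansion in $p+1$ variables | Mean value theorem in one variable |
| Controlling the score | Lindeberg–Feller theorem | One variance |
| Concluding | Comparing the orders of four terms | Markov's inequality for (5) |
| Radii beyond $C_1\sqrt{p/n}$ | Not treated | Eq. (6) |

The shorter argument also gives three extensions without further work. First, the event (5) only becomes larger as $\lambda$ decreases. The rate thus holds for any data-driven $\lambda\in[0,c\sqrt n]$ with $c$ fixed, such as one chosen from this interval by cross-validation. Second, any penalty with Euclidean Lipschitz constant $O(\sqrt{p/n})$ gives the same rate, whether or not it is convex. Third, (6) needs only the bound $b_2$ and $pM_n^2/n\to0$, a requirement of the kind found in Bach (2010) and Kuchibhotla (2018). For uniformly bounded predictors, the eigenvalue bounds in Condition 1 therefore give the rate whenever $p=o(n^{1/2})$.

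### 3.2. Scaled versus Unscaled Derivatives

Tan et al. (2024) first define the log-likelihood as a sum, but their proof differentiates it with a factor $-1/n$. One could thus read their condition as a bound on $n\psi_{jkm}$. For Condition 2′, this reading is a stronger assumption, so Theorem 1 covers it. For Condition 2, it is incompatible with the sampling model, so our normalization loses no case.

**Proposition 1.** *For independent and identically distributed samples, Condition 1 and the version of Condition 2 with $n\psi_{jkm}$ in place of $\psi_{jkm}$ cannot both hold with probability tending to one.*

**Proof.** Suppose that they do. Let $\mathbf e_0=(1,0,\dots,0)^T$, $\delta=C_1/\sqrt n$, and

$$
T(s)=n\psi_{000}(\boldsymbol\beta^*+s\mathbf e_0)=\sum_{i=1}^n\sigma''(\theta_i+s).
$$

With probability tending to one, $|T(0)|<C_3$ and $|T(\delta)|<C_3$.

The terms of $T(0)$ are bounded, independent and identically distributed. Their common mean tends to zero by Chebyshev's inequality. Their common variance also tends to zero. Otherwise, along a subsequence, $T(0)$ would be asymptotically normal by Lindeberg's theorem, with standard deviation of order $\sqrt n$, and $P(|T(0)|<C_3)$ would tend to zero. It follows that $n^{-1}\sum_i|\sigma''(\theta_i)|=o_P(1)$.

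With $q=1-2\sigma\in(-1,1)$, we have $\sigma''=q\sigma'$ and

$$
\sigma'''=\tfrac12(3q^2-1)\sigma'\le\tfrac32|\sigma''|-\tfrac12\sigma'.
$$

Condition 1, applied to $\mathbf e_0$, gives $n^{-1}\sum_i\sigma'(\theta_i)\ge b_3$. Since $\sigma'''$ is Lipschitz,

$$
\frac{T(\delta)-T(0)}{n\delta}=\frac1n\sum_{i=1}^n\sigma'''(\theta_i)+O(\delta)\le-\frac{b_3}2+o_P(1).
$$

The left side is $O_P(n^{-1/2})$, which is a contradiction. □

## 4. Conclusion

The $\sqrt{p/n}$ rate of NBRLR follows from comparing the slope of the logistic loss with the Lipschitz constant of the penalty. The responses enter only through the score at the true parameter, and the target does not affect the bound. The argument proves the theorem of Tan et al. (2024) under its stated conditions and in the setting of growing dimension for which it was intended.
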